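# When does a larger network take longer to elect a leader?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the biased *leader election* algorithm, each remaining candidate transmits with probability $p$ until exactly one does. We ask whether the cost increases, in distribution, with the number $n$ of stations. We prove that it does if and only if $p\ge1/3$; this was known for $p\ge1/2$.

We then consider all protocols for anonymous stations on a channel with collision detection, where $n$ is unknown and the cost is the time of the first success. With private randomness only, monotonicity forces an average cost of at least $\log_{18}n-O(1)$, although order $\log\log n$ is attainable without it. We measure the failure of monotonicity by the amount by which, for large sizes, a larger network can be more likely than a smaller one to finish by a given round. Sublogarithmic cost is possible exactly when a failure of $1/e$ is tolerated, and we find the optimal base of the logarithm asymptotically as the tolerance increases to $1/e$. If the stations share one uniform random variable, exact monotonicity is compatible with average cost $(1+o(1))\log_2\ln n$.

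## 1 Introduction

Consider $n\ge2$ stations, which do not know $n$, connected to a single channel. In each round some of them transmit, and all of them observe the outcome: a *silence* (no transmitter), a *success* (exactly one) or a *collision* (at least two). The first station to obtain a success becomes the *leader*.

### 1.1 Leader election problem

The *biased algorithm* has a parameter $p\in(0,1)$; put $q=1-p$. At first every station is a candidate. In each round the candidates transmit independently with probability $p$. After a collision only the transmitters remain candidates, and after a silence all the candidates try again. Let $H_n$ be the round of the first success. An initial round in which everybody transmits is not counted.

One expects a larger network to take longer. But a larger network also wastes fewer rounds on silences: for $p=1/4$, two stations need $24/9$ rounds on average and three need only $22/9$. We ask for which $p$ the expected order holds, and how fast a protocol can be if it has to respect this order.

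To state the second question, we encode all the private coin tosses of station $i$ in a uniform variable $U_i\in[0,1]$. The $U_i$ are independent.

**Definition 1 (Protocol and cost).** A *protocol* is a family of Borel sets $A_h\subset[0,1]$, indexed by the finite words $h$ in the letters *silence* and *collision*. After the history $h$, station $i$ transmits if and only if $U_i\in A_h$. The *cost* $H_n\in\{1,2,\dots,\infty\}$ is the round of the first success when stations $1,\dots,n$ take part.

This covers every algorithm in which the stations run the same program, with private randomness and arbitrary memory, and do not use identifiers to decide when to transmit. Shared randomness is allowed only in Section 6.

**Definition 2 (Monotonicity and defect).** A protocol is *monotone* if $\mathbb P(H_{n+1}\le k)\le\mathbb P(H_n\le k)$ for all $n\ge2$ and $k\ge1$. Its *defect* is
$$
\limsup_{n\to\infty}\ \sup_{m\ge n,\;k\ge1}\big(\mathbb P(H_m\le k)-\mathbb P(H_n\le k)\big).
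$$

A monotone protocol has defect $0$.

### 1.2 Splitting process and thresholds

Call $X_i=-\ln U_i$ the *score* of station $i$. Let $\emptyset=S_0\subset S_1\subset\cdots$ be finite subsets of $(0,\infty)$, and call the components of $(0,\infty)\setminus S_k$ the *cells* of $S_k$. Suppose that each cell of $S_{k-1}$ contains at most one point of $S_k$.

These sets define a *splitting protocol*. Before round $k$, if there has been no success, the stations know a cell of $S_{k-1}$ that contains the two largest scores. If this cell contains a point $s\in S_k$, the stations with score greater than $s$ transmit. A collision selects the right part of the cell and a silence the left part. If there is no such point, nobody transmits. By induction on $k$, almost surely,
$$
H_n\le k\iff\text{some point of }S_k\text{ lies between the two largest scores.}\tag{1}
$$

The biased algorithm is a splitting protocol. Starting from $[0,1]$, cut every interval in the proportions $p:q$, and do this $k$ times. Then $S_k$ is the image of the cut points under $t\mapsto-\ln t$.

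### 1.3 Previous works

**The unbiased case.** For $p=1/2$, the average cost was found by Prodinger (1993) and its distribution by Fill, Mahmoud and Szpankowski (1996).

**The biased case.** Janson and Szpankowski (1997) proved that, for every $p$, there is a continuous function $F_p$ such that
$$
\mathbb E(H_n)=\log_{1/p}n+O(1),\qquad \sup_k\big|\mathbb P(H_n\le k)-F_p(k-\log_{1/p}n)\big|\to0 .\tag{2}
$$
They asked whether $F_p$ is monotone. See also Louchard and Prodinger (2009). Mohamed (2006) expressed the average cost through the two smallest of $n$ uniform variables and the decomposition of $[0,1]$ described above. That representation is our starting point. We do not use the conjecture made in that paper, or the asymptotic formula based on it.

The closest result to ours is due to Janson, Lavault and Louchard (2008, Example 3.4 and the proof of Theorem 1.3). They show that the number of survivors of one round is stochastically increasing in $n$ exactly when $p\ge1/2$. A coupling then gives monotonicity of $H_n$, and of $F_p$, in that range. No round-by-round coupling of this kind exists for $p<1/2$.

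### 1.4 Related leader election algorithms

By searching for the order of magnitude of $n$, Willard (1986) obtained an average cost of order $\log\log n$. Nakano and Olariu (2002) obtained the leading term $\log_2\log n$ without an upper bound on $n$. Gilbert, Newport, Vaidya and Weaver (2021) discuss the known lower bounds for this channel and the value of advance information on $n$. We have not found monotonicity in $n$ studied as a constraint on such protocols.

### 1.5 Overview

Section 2 gives a representation of the distribution of the cost. In Section 3, Theorem 1 shows that the biased algorithm is monotone if and only if $p\ge1/3$. The fastest monotone coin therefore has average cost $\log_3n+O(1)$.

Section 4 shows that this order cannot be improved with private randomness. By Theorem 2, every protocol with defect less than $1/e$ has average cost $\Omega(\log n)$.

In Section 5, Theorem 3 shows that the constant $1/e$ is sharp: a protocol with defect $1/e$ can have average cost $(1+o(1))\log_2\ln n$. When the defect is at most $1/e-\eta$, the best base of the logarithm is asymptotic to $\eta^{-1}\ln(1/\eta)$ as $\eta\to0$.

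In Section 6, Theorem 4 shows that one shared uniform variable reduces the average cost of exact monotonicity to $(1+o(1))\log_2\ln n$.

### 1.6 Notations

We write $\mathbb N=\{1,2,\dots\}$ and $\log_2^+x=\max(0,\log_2x)$. Among $n\ge2$ scores, $Y_n$ is the second largest and $Y_n+W_n$ is the largest. We use the classical facts that $W_n$ is exponential with parameter $1$ and independent of $Y_n$, that $\mathbb E(Y_n)=\sum_{j=2}^n1/j\le\ln n$, and that $Y_n$ has density
$$
f_n(y)=n(n-1)e^{-2y}(1-e^{-y})^{n-2},\qquad y>0 .
$$
For a locally finite set $S\subset(0,\infty)$, let $S^+(y)$ be the smallest point of $S$ greater than $y$, or $\infty$ if there is none. Put
$$
\psi_S(y)=\exp\big(y-S^+(y)\big),\qquad G_S(n)=\mathbb E\big(\psi_S(Y_n)\big).
$$

## 2 Distribution of the Cost

The first identity below is a form, for arbitrary thresholds, of Proposition 3 of Mohamed (2006).

**Proposition 1 (Probabilistic representation).** *For a splitting protocol, $n\ge2$ and $k\ge0$,*
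$$
\mathbb P(H_n\le k)=G_{S_k}(n).
$$
*Moreover, $\mathbb P(H_n>k)/\binom n2$ is nonincreasing in $n\ge2$.*

*Proof.* By (1), $H_n\le k$ if and only if $W_n>S_k^+(Y_n)-Y_n$. Conditioning on $Y_n$ gives the identity. Consequently
$$
\frac{\mathbb P(H_n>k)}{\binom n2}=2\int_0^\infty\big(1-\psi_{S_k}(y)\big)e^{-2y}(1-e^{-y})^{n-2}\,dy,
$$
and the integrand is nonincreasing in $n$. ∎

## 3 Monotonicity of the Biased Algorithm

For $p<1/2$, one round of the algorithm does not map every increasing sequence to an increasing sequence. We show that, for $p\ge1/3$, it does so for the increasing sequences that obey the growth bound of Proposition 1. We need the following inequality, which is proved in the Appendix.

**Lemma 1.** *Let $n\ge2$ and $c_j=\min\big(n/2,\binom nj2^{-j}\big)$ for $1\le j\le n-1$. Then $(c_j)$ is nonincreasing and*
$$
\sum_{j=1}^{n-1}j\,c_j\ge\binom n2 .
$$

**Theorem 1 (The threshold $1/3$).** *For the biased algorithm with $0<p<1$, the following are equivalent:*

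1. *the algorithm is monotone;*
2. *$\mathbb E(H_n)$ is nondecreasing in $n\ge2$;*
3. *$p\ge1/3$.*

*The algorithm is also monotone if round $i$ uses a bias $p_i\in[1/3,1)$ fixed in advance.*

*Proof.* Clearly 1 implies 2. Conditioning on the first round gives
$$
\mathbb E(H_2)=\frac1{2pq},\qquad \mathbb E(H_3)=\frac{1+3p^2q\,\mathbb E(H_2)}{3pq}=\frac{2+3p}{6pq}.
$$
So $\mathbb E(H_3)-\mathbb E(H_2)=(3p-1)/(6pq)$, and 2 implies 3.

It remains to prove the last assertion, which contains the implication from 3 to 1. A deterministic schedule of biases also defines a splitting protocol, so Proposition 1 applies to it. We show by induction on $k$ that, for every schedule with values in $[1/3,1)$, $\mathbb P(H_n>k)$ is nondecreasing in $n\ge 2$. This is trivial for $k=0$.

Fix a schedule and write $p=p_1$. For $n\ge2$, let $a_n$ be the probability that the schedule $(p_2,p_3,\dots)$ needs more than $k$ rounds. Put $a_0=a_1=0$ and $d_j=a_{j+1}-a_j$. By the induction hypothesis, $d_j\ge0$ for all $j$. For the full schedule, $a'_n=\mathbb P(H_n>k+1)$ satisfies
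$$
a'_n=\sum_{j=0}^n\binom njp^jq^{n-j}a_j+q^na_n .
$$
Adding one Bernoulli variable to the binomial distribution gives, for $n\ge2$,
$$
a'_{n+1}-a'_n=(p^{n+1}+q^{n+1})\,d_n+pq^n\left(\sum_{j=1}^{n-1}\binom nj\Big(\frac pq\Big)^jd_j-a_n\right).\tag{3}
$$

Since $p/q\ge1/2$, the sum in (3) is at least $\sum_{j<n}c_jd_j$. Put $c_n=0$. By Proposition 1, $a_{j+1}\ge a_n\binom{j+1}2/\binom n2$ for $1\le j<n$. Two summations by parts and Lemma 1 now give
$$
\sum_{j=1}^{n-1}c_jd_j=\sum_{j=1}^{n-1}(c_j-c_{j+1})\,a_{j+1}
\ge\frac{a_n}{\binom n2}\sum_{j=1}^{n-1}(c_j-c_{j+1})\binom{j+1}2
=\frac{a_n}{\binom n2}\sum_{j=1}^{n-1}j\,c_j\ge a_n .
$$
Hence (3) is nonnegative. ∎

**Remark 1.** For $p=1/3$ and $n=2$, the term in large parentheses in (3) vanishes. So at the threshold $H_2$ and $H_3$ have the same distribution.

**Corollary 1.** *The function $F_p$ of (2) is nondecreasing for every $p\ge1/3$.*

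*Proof.* For $x<x'$, take $m=\lceil p^{x-k}\rceil\ge n=\lceil p^{x'-k}\rceil$ and let $k\to\infty$ in $\mathbb P(H_m\le k)\le\mathbb P(H_n\le k)$. This gives $F_p(x)\le F_p(x')$. ∎

## 4 The Price of Monotonicity

We now consider arbitrary protocols. A very large network sees only collisions for a long time. Suppose that a protocol abruptly lowers its transmission probability to $b$ along this history. Networks of size about $1/b$ then succeed with probability about $1/e$, while many smaller networks hear a silence. So a small defect limits how quickly the probability can be lowered.

**Theorem 2 (Logarithmic lower bound).** *Let $0<\eta\le1/e$. Let $\xi\in(0,\eta/2)$ and an integer $R\ge2$ satisfy*
$$
\xi^R+(1+z)e^{-z}<\xi,\qquad\text{where } z=R(\eta-2\xi).\tag{4}
$$
*Then every protocol in the sense of Definition 1 with defect at most $1/e-\eta$ satisfies*
$$
\mathbb E(H_n)\ge\log_Rn-O(1).
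$$
*Such a pair $(\xi,R)$ exists for every $\eta$. For protocols of defect $0$, in particular monotone ones, one can take $R=18$.*

*Proof.* Define a history by $h_0=\emptyset$ and the following rule. Put $B_k=A_{h_{k-1}}$. Obtain $h_k$ from $h_{k-1}$ by appending *collision* if $B_k$ has positive measure, and *silence* otherwise.

Let $E_{k,n}$ be the event that each of $B_1,\dots,B_k$ that has positive measure contains at least two of $U_1,\dots,U_n$. Put $r_k(n)=1-\mathbb P(E_{k,n})$, which is nonincreasing in $n$. Almost surely on $E_{k,n}$, the first $k$ outcomes form the word $h_k$. Writing $b$ for the measure of $B_k$, we obtain
$$
\mathbb P(H_n\le k)\le r_k(n),\qquad \big|\mathbb P(H_n\le k)-nb(1-b)^{n-1}\big|\le r_{k-1}(n).\tag{5}
$$
Divide $jn$ stations into $j$ groups of size $n$. If the event holds within one group, it holds for all the stations together. Thus
$$
r_k(jn)\le r_k(n)^j .\tag{6}
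$$
This is the amplification argument of Bollobás and Thomason (1987).

Inequality (4) is strict, and the defect is at most $1/e-\eta$. So we can choose $\gamma\in(0,\eta-2\xi)$, and then $n_0\ge2$, such that $z'=(R-1/n_0)\gamma$ satisfies $\xi^R+(1+z')e^{-z'}\le\xi$ and
$$
\mathbb P(H_m\le k)-\mathbb P(H_n\le k)\le\frac1e-2\xi-\gamma\qquad(m\ge n\ge n_0,\ k\ge1).\tag{7}
$$
We claim that
$$
r_k(n_0R^k)\le\xi\qquad(k\ge0).\tag{8}
$$

For $k=0$ the left side is zero. Assume (8) for $k-1$, put $n=n_0R^{k-1}$, and let $b$ be the measure of $B_k$. If $b=0$, then $r_k=r_{k-1}$ and (8) follows.

Suppose that $b>0$. We first show that $nb\ge\gamma$. This is clear if $nb\ge1$. Otherwise $m=\lfloor1/b\rfloor\ge n$. The function $t\mapsto mt(1-t)^{m-1}$ is increasing on $[0,1/m]$, and $1/(m+1)<b\le1/m$. Therefore
$$
mb(1-b)^{m-1}\ge\Big(\frac m{m+1}\Big)^m\ge\frac1e .
$$
By (5), $\mathbb P(H_m\le k)\ge1/e-\xi$ and $\mathbb P(H_n\le k)\le nb+\xi$. Now (7) gives $nb\ge\gamma$.

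Put $N=Rn$, so that $(N-1)b\ge z'$. The probability that $B_k$ contains at most one of $U_1,\dots,U_N$ is
$$
(1-b)^{N-1}\big(1+(N-1)b\big)\le(1+z')e^{-z'} .
$$
By (6), $r_k(N)\le\xi^R+(1+z')e^{-z'}\le\xi$. This proves (8).

For $n\ge n_0$, let $K=\lfloor\log_R(n/n_0)\rfloor$. By (5), (6) and (8),
$$
\mathbb P(H_n\le K-j)\le\xi^{R^j}\qquad(0\le j\le K).
$$
Hence $\mathbb E(H_n)\ge K+1-\sum_{j\ge0}\xi^{R^j}$, as required.

For any fixed $\xi\in(0,\eta/2)$, (4) holds when $R$ is large. For $\eta=1/e$, $\xi=1/30$ and $R=18$, we have $z>5.42$, and the left side of (4) is less than $0.029<\xi$. ∎

## 5 Asymptotic Analysis of the Threshold

We now construct protocols that match Theorem 2. Their defect will be bounded by comparison with a single lattice of thresholds.

### 5.1 Lattices

The quantity $G_{\delta\mathbb N}(n)$ is the probability that $n$ independent geometric variables have a unique maximum. Its oscillation in $n$ is classical; see Eisenberg, Stengle and Strang (1993) and Brands, Steutel and Wilms (1994). We need the following bounds on that oscillation.

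**Lemma 2.** *Let $\delta>0$ and $\beta=e^{-\delta}$. For $2\le n\le m$,*
$$
G_{\delta\mathbb N}(m)-G_{\delta\mathbb N}(n)\le(1-\beta)\Big(1-\frac1n\Big)^{n-1}.\tag{9}
$$
*Moreover, as $\beta\to0$,*
$$
\limsup_{n\to\infty}\,\sup_{m\ge n}\big(G_{\delta\mathbb N}(m)-G_{\delta\mathbb N}(n)\big)\le\frac1e-(1-o(1))\,\beta\ln\frac1\beta .\tag{10}
$$

*Proof.* Let $\phi_n(x)=ne^{-x}(1-e^{-x})^{n-1}\mathbf 1_{\{x>0\}}$ be the density of the largest of $n$ scores, and put $P_n(x)=\sum_{j\in\mathbb Z}\phi_n(x+j\delta)$. Summing over the lattice cell that contains the largest score,
$$
G_{\delta\mathbb N}(n)=\sum_{j\ge1}n(\beta^j-\beta^{j+1})(1-\beta^j)^{n-1}=(1-\beta)P_n(0).
$$
The largest of $n$ scores is distributed as $\sum_{j\le n}X_j/j$. So $\phi_m$ is an average of translates of $\phi_n$, and $P_m(0)\le\sup P_n$. It follows that
$$
G_{\delta\mathbb N}(m)-G_{\delta\mathbb N}(n)\le(1-\beta)(\sup P_n-\inf P_n).\tag{11}
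$$

The function $\phi_n$ is unimodal, with maximum $(1-1/n)^{n-1}$, and
$$
P_n(x)=\int_0^{\max\phi_n}\#\{j:\phi_n(x+j\delta)>t\}\,dt .
$$
Each set $\{\phi_n>t\}$ is an interval. The numbers of points that two translates of $\delta\mathbb Z$ have in an interval differ by at most one. Hence $\sup P_n-\inf P_n\le\max\phi_n$, which gives (9).

For (10), put $g(t)=te^{-t}$ and $\Sigma(t)=\sum_{j\in\mathbb Z}g(t\beta^j)$. With $t=e^{-x}$,
$$
\phi_n(x+\ln n)=t(1-t/n)^{n-1}\mathbf 1_{\{t<n\}}\le te^{-t/2}.
$$
By dominated convergence, $P_n(x+\ln n)\to\Sigma(e^{-x})$ uniformly over a period. By (11), the left side of (10) is at most $\sup\Sigma-\inf\Sigma$.

Since $\Sigma(\beta t)=\Sigma(t)$, for an upper bound we may take $t\in(\beta^{1/2},\beta^{-1/2}]$. For small $\beta$, the terms with $j\ge1$ then sum to at most $2\beta t$. Those with $j\le-1$ sum to $O(\beta^2)$, because $g(s)=O(s^{-4})$. Also $g(t)+2\beta t$ is at most $1/e+4\beta$ for $t\le2$, and at most $g(2)+2\sqrt\beta<1/e$ for $t\ge2$. Thus $\sup\Sigma\le1/e+O(\beta)$.

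For a lower bound we may take $t\in(\beta\delta,\delta]$. Since $g$ is unimodal,
$$
\Sigma(t)\ge g(t)\ge\min\big(g(\beta\delta),g(\delta)\big)=\beta\delta e^{-\beta\delta}.
$$
As $\delta=\ln(1/\beta)$, this proves (10). ∎

### 5.2 A family of splitting protocols

Take numbers $0=L_0<L_1<\cdots$ tending to infinity, and positive numbers $w_1,w_2,\dots$, such that
$$
w_{j+1}/w_j\in\mathbb N,\qquad L_j\in w_j\mathbb N,\qquad L_j-L_{j-1}\le w_j .
$$
Define
$$
S_k=\bigcup_{j=1}^k\big(w_j2^{j-k}\,\mathbb N\big)\cap(L_{j-1},L_j].\tag{12}
$$
From $S_{k-1}$ to $S_k$, the unbounded cell receives the single point $L_k$, and each bounded cell receives at most one point. So (12) defines a splitting protocol. It tries $L_1,L_2,\dots$ until the first silence and then bisects.

If $L_{J-1}\le x<L_J$ and $x'>x$, then $S_k$ meets $(x,x']$ as soon as
$$
k\ge J+\log_2^+\frac{w_J}{x'-x}.\tag{13}
$$
Indeed, the first multiple of $w_J2^{J-k}$ greater than $x$ is then at most $\min(L_J,x')$.

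**Lemma 3 (Comparison with a lattice).** *For the sets (12) and $2\le n<m$,*
$$
G_{S_k}(m)-G_{S_k}(n)\le\max\Big(0,\ \max_{1\le j\le k}\big(G_{\Lambda_j}(m)-G_{\Lambda_j}(n)\big)\Big),\qquad\Lambda_j=w_j2^{j-k}\,\mathbb N .
$$

*Proof.* Write $S=S_k$. The ratio $f_m/f_n$ is increasing. So there is $y^*>0$ such that $f_m\le f_n$ on $(0,y^*]$ and $f_m\ge f_n$ on $[y^*,\infty)$.

If $y^*\ge L_k$, then $\psi_S=0$ on $[y^*,\infty)$, and $\int\psi_S\,(f_m-f_n)\le0$.

Otherwise let $s=S^+(y^*)$, and choose $j$ with $s\in(L_{j-1},L_j]$. Write $\Lambda=\Lambda_j$. Since $\Lambda_1\supset\Lambda_2\supset\cdots\supset\Lambda_k$, we have
$$
s\in\Lambda,\qquad\Lambda\cap(0,s]\subset S,\qquad S\cap[s,\infty)\subset\Lambda .
$$
For $y\le y^*$, the point $\Lambda^+(y)$ is at most $s$ and so belongs to $S$. Hence $\psi_S(y)\ge\psi_\Lambda(y)$. For $y>y^*$, the point $S^+(y)$ is at least $s$, so it is infinite or belongs to $\Lambda$. Hence $\psi_S(y)\le\psi_\Lambda(y)$. Therefore
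$$
\int_0^\infty(\psi_S-\psi_\Lambda)(f_m-f_n)\,dy\le0,
$$
which is the assertion. ∎

### 5.3 The optimal speed

For $\varepsilon\ge0$, let $R^*(\varepsilon)$ be the supremum of the numbers $R>1$ for which some protocol with defect at most $\varepsilon$ satisfies $\mathbb E(H_n)\le\log_Rn+O(1)$.

**Theorem 3 (The threshold $1/e$).**

1. *There is a splitting protocol with defect exactly $1/e$ and*
$$
\mathbb E(H_n)\le\log_2\ln n+O\big(\sqrt{\ln\ln n}\big).
$$
*It satisfies $\mathbb P(H_m\le k)-\mathbb P(H_n\le k)\le(1-1/n)^{n-1}$ for all $m\ge n\ge2$ and all $k$.*

2. *$R^*(\varepsilon)$ is finite if and only if $\varepsilon<1/e$. Moreover $3\le R^*(0)\le18$, and*
$$
R^*\Big(\frac1e-\eta\Big)\sim\frac1\eta\ln\frac1\eta\qquad(\eta\to0).
$$

*Proof.* For a protocol (12), define $J$ by $L_{J-1}\le Y_n<L_J$. By (1) and (13),
$$
H_n\le J+1+\log_2^+w_J+\log_2^+(1/W_n).\tag{14}
$$
The expectation of the last term is a finite constant.

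For part 1, take $L_j=w_j=2^{j^2}$ for $j\ge1$. This is a version of the unbounded search used by Nakano and Olariu (2002); see also Bentley and Yao (1976). Then $J\le1+\sqrt{\log_2(1+Y_n)}$ and $\log_2w_J=J^2$. The bound on the average cost follows from (14), Jensen's inequality and $\mathbb E(Y_n)\le\ln n$. The bound on the probabilities follows from Lemma 3 and (9). So the defect is at most $1/e$, and by Theorem 2 it cannot be smaller.

For part 2, the finiteness criterion follows from part 1 and Theorem 2. The bounds on $R^*(0)$ follow from Theorem 1 with $p=1/3$, from (2), and from Theorem 2.

Let $\eta\to0$ and put $\ell=\ln(1/\eta)$. In Theorem 2 choose
$$
\xi=\frac\eta\ell,\qquad R=\Big\lceil\frac{\ell+3\ln\ell}{\eta-2\xi}\Big\rceil\sim\frac\ell\eta .
$$
Then $(1+z)e^{-z}=O(\eta/\ell^2)=o(\xi)$ and $\xi^R=o(\xi)$, so (4) holds for small $\eta$. Thus $R^*(1/e-\eta)\le(1+o(1))\,\ell/\eta$.

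For the reverse inequality, take $L_j=j\delta$ and $w_j=\delta$, with $\beta=e^{-\delta}$. Since $J\le1+Y_n/\delta$, (14) gives
$$
\mathbb E(H_n)\le\log_{1/\beta}n+O(1).
$$
The lattices in Lemma 3 have spacings $\delta2^{-i}$ with $i\ge0$. Apply (10) for $i=0$ and (9) for $i\ge1$. For small $\beta$, the defect is at most
$$
\max\Big(\frac1e-(1-o(1))\beta\ln\frac1\beta,\ \frac{1-\sqrt\beta}e\Big)=\frac1e-(1-o(1))\beta\ln\frac1\beta .
$$
Fix $\kappa>1$ and take $\beta=\kappa\eta/\ell$. Then $\beta\ln(1/\beta)\sim\kappa\eta$, so the defect is at most $1/e-\eta$ for small $\eta$. Hence $R^*(1/e-\eta)\ge\ell/(\kappa\eta)$ for small $\eta$. Letting $\kappa$ decrease to $1$ completes the proof. ∎

**Remark 2.** We have not determined $R^*(0)$ within $[3,18]$. Note also that Theorem 2 uses the convention that the cost is the time of the first success. It says nothing about algorithms that are allowed to postpone the announcement of the leader.

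## 6 Shared Randomness

Suppose now that all the stations know one variable $\theta$, uniform on $[0,1)$ and independent of the $U_i$. The sets $A_h$ may depend on $\theta$, and probabilities include the average over $\theta$.

**Theorem 4 (Monotone election with a shared variable).** *With a shared uniform variable, there is a monotone protocol such that*
$$
\mathbb E(H_n)\le\log_2\ln n+2\log_2\ln\ln n+O(1).
$$

*Proof.* Let $Z_k$ be the set (12) for $L_j=j$ and $w_j=1$. If $z\in Z_k$ and $z>1$, then $z-1\in Z_k$. So the function $\rho_k(x)=Z_k^+(x)-x$ satisfies
$$
\rho_k(x+1)\ge\rho_k(x)\qquad(x\ge0).\tag{15}
$$
Put $u(v)=2^{2^v}-2$. This is an increasing convex bijection of $[0,\infty)$, with inverse $u^{-1}(y)=\log_2\log_2(y+2)$. Given $\theta$, use the splitting protocol with thresholds
$$
S_k^\theta=\{u(z-\theta):z\in Z_k,\ z>\theta\}.
$$

Define $\chi(v,r)=\exp\big(u(v)-u(v+r)\big)$, with $\chi(v,\infty)=0$. This function is nonincreasing in $r$, and it is nonincreasing in $v$ because $u$ is convex. We have $\psi_{S_k^\theta}(u(v))=\chi(v,\rho_k(v+\theta))$. So Proposition 1 gives
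$$
\mathbb P(H_n\le k)=\mathbb E\big(\Psi_k(u^{-1}(Y_n))\big),\qquad\Psi_k(v)=\int_v^{v+1}\chi(v,\rho_k(x))\,dx .
$$
For $v\le v'$, by (15),
$$
\Psi_k(v')\le\int_{v'}^{v'+1}\chi(v,\rho_k(x))\,dx
=\Psi_k(v)+\int_v^{v'}\big(\chi(v,\rho_k(x+1))-\chi(v,\rho_k(x))\big)\,dx\le\Psi_k(v).
$$
Thus $\Psi_k$ is nonincreasing. Adding a station cannot decrease the second largest score, so the protocol is monotone.

To bound the cost, put $V=u^{-1}(Y_n)$ and $V'=u^{-1}(Y_n+W_n)$. Applying (13) to $x=V+\theta$ and $x'=V'+\theta$ gives
$$
H_n\le V+3+\log_2^+\frac1{V'-V}.
$$
The derivative of $u^{-1}$ is decreasing and exceeds $1/\big((y+2)\ln(y+2)\big)$. Hence
$$
V'-V\ge\frac{\min(W_n,1)}{(Y_n+3)\ln(Y_n+3)},
$$
and therefore
$$
H_n\le\log_2(Y_n+3)+2\log_2\log_2(Y_n+3)+\log_2^+(1/W_n)+3 .
$$
Jensen's inequality and $\mathbb E(Y_n)\le\ln n$ complete the proof. ∎

**Remark 3.** The leading term in Theorems 3 and 4 is optimal, even without monotonicity. This is a bound of the type due to Willard (1986), and it has a short proof. There are fewer than $2^k$ histories of length less than $k$. A history whose set $A_h$ has measure $b$ contributes at most $nb(1-b)^{n-1}$ to $\mathbb P(H_n\le k)$. Hence
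$$
\sum_{n\ge2}\frac1n\,\mathbb P(H_n\le k)\le2^k,
$$
and this inequality survives averaging over $\theta$. Averaging over $2\le n\le N$ with weights proportional to $1/n$ gives $\max_{2\le n\le N}\mathbb E(H_n)\ge\log_2\ln N-O(1)$.

## 7 Appendix

*Proof of Lemma 1.* Put $b_j=\binom nj2^{-j}$. The ratio $b_{j+1}/b_j=(n-j)/(2j+2)$ decreases with $j$, so $(b_j)$ is unimodal. Since $b_1=n/2$, the sequence $c_j=\min(b_1,b_j)$ is nonincreasing.

For $n\le6$, direct computation gives the following values.

| $n$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| $\sum_j j\,c_j$ | $1$ | $3$ | $13/2$ | $25/2$ | $339/16$ |
| $\binom n2$ | $1$ | $3$ | $6$ | $10$ | $15$ |

For $n\ge7$, let $h=\lfloor n/2\rfloor\ge3$. We claim that $b_h\ge n/2$. For $n=7$ and $n=8$ we have $b_h=35/8$, so the claim holds. Replacing $n$ by $n+2$ multiplies $b_h$ by
$$
\frac{(n+1)(n+2)}{2(h+1)(n-h+1)}\ge\frac{2(n+1)}{n+2}\ge\frac{n+2}n ,
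$$
so the claim follows by induction. Thus $c_j=n/2$ for all $j\le h$, and
$$
\sum_{j=1}^{n-1}j\,c_j\ge\frac{nh(h+1)}4\ge nh\ge\binom n2 .\qquad∎
$$
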